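# A Maximum Principle Proof for the Exact Pareto Search in Markov Decision Processes with Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a Markov decision process are known only up to intervals, a policy has a worst-case, an average-case and a best-case value. Scheftelowitsch, Buchholz, Hashemi and Hermanns showed that all pure policies that are Pareto optimal for these values can be found by a neighborhood search with one round per state.

Their proof builds a restricted process and uses the fact that locally optimal policies are globally optimal in each of the three scenarios. We prove the same theorem directly from the policy evaluation equations. The difference of two value vectors can have a positive maximum only at a state where the two policies disagree. Adding two such differences produces the next step of the search.

## 1 Introduction

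Markov decision processes (MDPs) model sequential decisions with random outcomes [8]. Their probabilities and rewards usually have to be estimated, and bounded-parameter MDPs [4] account for this by replacing each parameter with an interval. A policy can then be judged by its worst case, by its best case or, given a distribution on the parameters, by its value in the mean model. These criteria generally favor different policies, so one asks for the whole Pareto frontier.

Scheftelowitsch et al. [10] compute the frontier of pure policies by starting anywhere and changing one action at a time. A change is discarded if the new policy is dominated by the one it came from. Their main theorem [10, Theorem 3.2] says that this search is exact after as many rounds as there are states. This paper gives a simpler proof of that theorem.

**Related work.** The closest work is the proof in [10], which is the only earlier proof known to us. It reduces the theorem to the existence of short paths without dominated steps [10, Lemma 3.1]. We keep this reduction, including the idea of copying the actions of the target policy one by one. We replace the argument that a suitable action to copy exists.

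That argument comes from the theory of policy iteration. For ordinary MDPs, Mansour and Singh [7, Lemmas 3 and 4] compare neighboring policies and restrict action sets in a similar way. Qiao and Yao [9, Lemma 2.2] prove the comparison of neighbors for deterministic discounted games by iterating a monotone contraction. For one objective without ties, the paths correspond to the shortest paths to the sink of a unique sink orientation [3, 11]. Li, Ju and Shroff [6] also search a Pareto frontier through neighboring policies, but they consider one transition kernel and returns averaged over an initial distribution.

Our tool is classical. The inequality behind Lemma 3.1 expresses Blackwell's monotonicity and discounting conditions [1]. Inspecting an extremal coordinate is the usual proof of the discrete maximum principle [2], and a related argument is used for discounted games in [5]. We claim no novelty for that lemma.

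**Our Contribution.** We show that the maximum principle alone implies the theorem. The new step is the proof of Lemma 3.2, which applies the principle to the three pairs formed by the current policy, its neighbor and the target. This removes the restricted process, the policy improvement theorem and the passage from local to global optimality. The proof also names the state to be changed, and it covers distinct policies with equal values.

## 2 Mathematical Preliminaries

We use the model of [10]. Vectors are compared componentwise, and $\mathbf 1$ is the all-ones vector. A state $s$ is a *peak* of $\mathbf x\in\mathbb R^S$ if

$$x_s=\max_{t\in S}x_t>0 .$$

A vector has a peak exactly when it has a positive entry.

**Definition 2.1 (Stochastic bounded-parameter MDP).** An SBMDP has finite nonempty sets $S$ of states and $A$ of actions. For each $s\in S$ and $a\in A$ it specifies a reward interval $[r^a_{\downarrow,s},r^a_{\uparrow,s}]$ and a nonempty set $U^a_s$, which consists of the probability row vectors on $S$ between given lower and upper bounds. It also specifies a probability measure on these parameters, whose means are a reward $r^a_{\mathrm{av},s}$ and a probability vector $\overline{\mathbf p}^a_s$.

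Fix a discount factor $\gamma\in[0,1)$. All policies in this paper are *pure*, that is, maps $\pi\colon S\to A$. The distance $d(\pi,\sigma)$ counts the states where $\pi$ and $\sigma$ differ. We write $\pi^{(s,a)}$ for the policy that chooses $a$ at $s$ and follows $\pi$ elsewhere.

There are three *scenarios* $k\in\{\downarrow,\mathrm{av},\uparrow\}$, with one-step expectations

$$E^a_{\downarrow,s}(\mathbf x)=\min_{\mathbf p\in U^a_s}\mathbf p\mathbf x,\qquad 
E^a_{\mathrm{av},s}(\mathbf x)=\overline{\mathbf p}^a_s\mathbf x,\qquad 
E^a_{\uparrow,s}(\mathbf x)=\max_{\mathbf p\in U^a_s}\mathbf p\mathbf x .$$

The *value vector* $\mathbf v^{(\pi)}_k\in\mathbb R^S$ is given by the policy evaluation equations [10, Eq. (5)]:

$$v^{(\pi)}_{k,s}=r^{\pi(s)}_{k,s}+\gamma\,E^{\pi(s)}_{k,s}\big(\mathbf v^{(\pi)}_k\big)\qquad(s\in S).\tag{1}$$

Each of these three systems has a unique solution. The solutions are the smallest expected discounted reward of $\pi$ over the admissible parameters, its expected discounted reward in the mean MDP, and the largest one over the admissible parameters [4, 8]. These facts serve only to set up the problem. The proofs use nothing about the value vectors except that they satisfy (1). We write $\mathbf v^{(\pi)}$ for the triple of value vectors.

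**Definition 2.2 (Pareto optimality).** A policy $\pi$ *dominates* $\sigma$ if $\mathbf v^{(\pi)}\ge\mathbf v^{(\sigma)}$ and $\mathbf v^{(\pi)}\ne\mathbf v^{(\sigma)}$. For a set $X$ of policies, $PO(X)$ consists of the members of $X$ that no member of $X$ dominates. The *Pareto frontier* is $\mathcal P_{\mathrm{Pareto}}=PO(A^S)$.

## 3 Computation of Optimal Policies

We state two lemmas and the theorem here, and prove them in the appendix. The first lemma holds for any two policies and is the only place where (1) is used.

**Lemma 3.1 (Maximum principle).** *If $s$ is a peak of $\mathbf v^{(\sigma)}_k-\mathbf v^{(\pi)}_k$ for some scenario $k$, then $\sigma(s)\ne\pi(s)$.*

The second lemma moves a policy $\pi$ one step toward a target $\pi'$.

**Lemma 3.2 (One step).** *Suppose that $\pi\ne\pi'$ and that $\pi$ does not dominate $\pi'$. Then there is a state $s$ with $\pi(s)\neq\pi'(s)$ such that $\pi$ does not dominate $\sigma=\pi^{(s,\pi'(s))}$.*

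The idea is to switch where the lead of $\pi'$ over $\pi$ is largest. If the switch were dominated, both summands in

$$\big(\mathbf v^{(\pi')}_k-\mathbf v^{(\pi)}_k\big)+\big(\mathbf v^{(\pi)}_k-\mathbf v^{(\sigma)}_k\big)=\mathbf v^{(\pi')}_k-\mathbf v^{(\sigma)}_k\tag{2}$$

would be maximal at $s$. Their sum would then have a peak at a state where $\pi'$ and $\sigma$ agree.

The search of [10] tries every step that is not dominated.

> **Algorithm 1** (Exact search, from [10])
>
> 1. $P\gets\{\pi_0\}$ for an arbitrary policy $\pi_0$
> 2. $F\gets P$
> 3. **for** $i=1,\dots,|S|$ **do**
> 4. $\qquad P\gets\bigcup_{\pi\in P}\{\sigma\mid d(\pi,\sigma)=1,\ \pi\text{ does not dominate }\sigma\}$
> 5. $\qquad F\gets PO(F\cup P)$
> 6. **return** $F$

**Theorem 3.3** ([10, Theorem 3.2])**.** *For every SBMDP, every $\gamma\in[0,1)$ and every initial policy $\pi_0$, Algorithm 1 returns exactly $\mathcal P_{\mathrm{Pareto}}$.*

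In [10], the test in line 4 is written $\mathbf v^{\pi}\not>\mathbf v^{\sigma}$. We read $>$ as Pareto dominance. Reading it as strict inequality in every entry lets more neighbors pass. Our proof covers that reading too, since it only requires line 4 to keep the neighbors that are not dominated.

## 4 Evaluation

**Comparison to the original proof.** The proof in [10] assumes that every switch from $\pi$ toward $\pi'$ is dominated, and constructs a two-action SBMDP from $\pi$ and $\pi'$. It then infers that $\pi$, being locally optimal there, is optimal in each scenario. This inference carries the difficulty and is used without proof. It requires policy improvement theory for one linear and two nonlinear evaluation equations. Moreover, optimality by itself gives only $\mathbf v^{(\pi)}\ge\mathbf v^{(\pi')}$, so equality must still be excluded. Here, Lemma 3.1 and identity (2) replace the construction and the theory, and Lemma 3.1 also settles the case of equality.

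**Comparison to a direct policy improvement argument.** The original proof can be streamlined with the textbook method, as used in [9, Lemma 2.2]. One first shows that the evaluation operators are monotone contractions whose iterates converge to the value vectors. One then introduces the one-step gain of a switch, and iterates the operator of the neighbor to relate the sign of this gain to the change in value. A second iteration, with the operator of $\pi'$, turns the signs of all the gains into dominance of $\pi$ over $\pi'$.

That route begins with the inequality on which Lemma 3.1 rests. Our proof uses the inequality once, at a single state, and then only compares the value vectors of three policies. It needs no gains, operator iterations or limits.

## 5 Conclusions

The exactness of the Pareto search follows from one property of value vectors: their differences peak only where the policies differ. The proof does not use the interval shape of the uncertainty sets or the number of scenarios. It therefore applies unchanged to any finite collection of scenarios, each with its own rewards, its own discount factor below one, and a minimum or maximum over nonempty compact sets $U^a_s$ of probability vectors. We make no claim about the running time of the search or about the heuristic algorithm of [10].

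## Appendix

### A Proofs of the Results

**Lemma 3.1.** *If $s$ is a peak of $\mathbf v^{(\sigma)}_k-\mathbf v^{(\pi)}_k$ for some scenario $k$, then $\sigma(s)\ne\pi(s)$.*

*Proof.* Let $c>0$ be the difference at $s$, so that $\mathbf v^{(\sigma)}_k\le\mathbf v^{(\pi)}_k+c\mathbf 1$. Then $\mathbf p\mathbf v^{(\sigma)}_k\le\mathbf p\mathbf v^{(\pi)}_k+c$ for every probability vector $\mathbf p$. Taking the minimum or maximum over $U^a_s$ on both sides preserves this inequality. If $\sigma(s)=\pi(s)=a$, the rewards in (1) cancel and

$$c=\gamma\Big(E^a_{k,s}\big(\mathbf v^{(\sigma)}_k\big)-E^a_{k,s}\big(\mathbf v^{(\pi)}_k\big)\Big)\le\gamma c<c,$$

a contradiction. ∎

**Lemma 3.2.** *Suppose that $\pi\ne\pi'$ and that $\pi$ does not dominate $\pi'$. Then there is a state $s$ with $\pi(s)\neq\pi'(s)$ such that $\pi$ does not dominate $\sigma=\pi^{(s,\pi'(s))}$.*

*Proof.* First let $\mathbf v^{(\pi')}\ne\mathbf v^{(\pi)}$. Since $\pi$ does not dominate $\pi'$, there is a scenario $k$ in which $\mathbf x=\mathbf v^{(\pi')}_k-\mathbf v^{(\pi)}_k$ has a peak $s$. By Lemma 3.1, $\pi(s)\ne\pi'(s)$. Suppose that $\pi$ dominates $\sigma$, so that $\mathbf y=\mathbf v^{(\pi)}_k-\mathbf v^{(\sigma)}_k\ge\mathbf 0$. Either $\mathbf y=\mathbf 0$, or $\mathbf y$ has a peak, which by Lemma 3.1 can only be $s$. In both cases $\mathbf y$ is maximal at $s$. Hence $s$ is a peak of $\mathbf x+\mathbf y=\mathbf v^{(\pi')}_k-\mathbf v^{(\sigma)}_k$. As $\pi'(s)=\sigma(s)$, this contradicts Lemma 3.1.

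Now let $\mathbf v^{(\pi')}=\mathbf v^{(\pi)}$, and take any $s$ with $\pi(s)\ne\pi'(s)$. If $\pi$ dominated $\sigma$, then $\mathbf v^{(\pi)}_k-\mathbf v^{(\sigma)}_k=\mathbf v^{(\pi')}_k-\mathbf v^{(\sigma)}_k$ would have a peak for some $k$. By Lemma 3.1, $\sigma$ would differ there from both $\pi$ and $\pi'$. But $\sigma$ agrees with one of them at every state. ∎

**Theorem 3.3.** *For every SBMDP, every $\gamma\in[0,1)$ and every initial policy $\pi_0$, Algorithm 1 returns exactly $\mathcal P_{\mathrm{Pareto}}$.*

*Proof.* Let $\pi'\in\mathcal P_{\mathrm{Pareto}}$ and $N=d(\pi_0,\pi')\le|S|$. No policy dominates $\pi'$, so Lemma 3.2 applies to every $\pi\ne\pi'$, and each application lowers the distance to $\pi'$ by one. This gives a sequence $\pi_0,\pi_1,\dots,\pi_N=\pi'$ in which $d(\pi_i,\pi_{i+1})=1$ and $\pi_i$ does not dominate $\pi_{i+1}$. By line 4 and induction, $\pi_i\in P$ after round $i$, where round $0$ is the initialization. Since nothing dominates $\pi'$, it belongs to $F$ after round $N$ and is never removed. Thus the output contains $\mathcal P_{\mathrm{Pareto}}$.

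Conversely, dominance is a strict partial order on a finite set. Every policy outside $\mathcal P_{\mathrm{Pareto}}$ is therefore dominated by a policy in $\mathcal P_{\mathrm{Pareto}}$, and hence by a member of the output. By line 5, no member of the output dominates another. So the output contains no policy outside $\mathcal P_{\mathrm{Pareto}}$. ∎
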